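# Approximation Algorithms and Hardness for the Same-Decision Probability

Claude

*Autonomous unpublished manuscript*

## Abstract

A threshold-based decision may be reversed by observations that have not yet been made, and the *Same-Decision Probability (SDP)* is the probability that it will stand. Chen, Choi, and Darwiche (2014) proved that computing the SDP is NP-hard in Naive Bayes networks, and gave an algorithm whose worst case is exponential in the number of variables to be observed. In this paper, we strengthen both results in terms of relative error. We show that in Naive Bayes networks with three classes, it is NP-hard even to approximate the SDP within a factor of $2^{N^{1-\gamma}}$, where $N$ is the input length and $\gamma>0$ is any constant. The probability of a reversal, $1-\mathrm{SDP}$, behaves differently. For any fixed number of classes, we approximate it deterministically to relative error $\varepsilon$ in time $N^{O(\log N)}\varepsilon^{-O(1)}$, given a constrained elimination order whose width is small enough to guarantee tables of polynomial size. The time is polynomial for two classes, and for Naive Bayes networks whose nonzero parameters are at least inverse polynomial. Finally, we prove that under the Exponential Time Hypothesis, the exponent $\log N$ is optimal for tree-augmented Naive Bayes networks with three classes.

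## 1. Introduction

In diagnosis and classification, one often acts on a hypothesis as soon as its probability in a Bayesian network reaches a threshold (Pauker & Kassirer, 1980; Friedman, Geiger, & Goldszmidt, 1997). Many tests may still be outstanding at that point. The *Same-Decision Probability (SDP)* of Darwiche and Choi (2010) is the probability that their results would leave the decision unchanged.

Chen, Choi, and Darwiche (2014) proposed the SDP as a criterion for when to stop testing. They computed it in worst-case time $O(n\exp(w+h))$, for $n$ variables, $h$ outstanding tests and a constrained elimination order of width $w$. They also proved that the problem is NP-hard in Naive Bayes networks. That proof concerns the exact value, so it leaves open how well the SDP can be approximated.

Additive error is easy to achieve by sampling, when inference is tractable. However, a stopping rule may need to distinguish a chance of reversal of $10^{-6}$ from one of $10^{-12}$, and the number of samples grows with the reciprocal of that chance. We therefore study relative error, for which the SDP and its complement are different problems.

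Table 1 summarizes our results. The first row strengthens the hardness theorem of Chen et al. to inapproximability, and is nearly optimal since a factor of $2^N$ is trivial. The next three rows remove the factor $\exp(h)$ from their running time, at the price of a relative error $\varepsilon$. The last two rows show that the general bound is tight and that the width restriction cannot be replaced by bounded treewidth.

| Quantity | Networks | Result |
|---|---|---|
| SDP | Naive Bayes, 3 classes | NP-hard within $2^{N^{1-\gamma}}$ (Theorem 2) |
| $1-\mathrm{SDP}$ | polynomial $W$, fixed number of classes | time $N^{O(\log N)}\varepsilon^{-O(1)}$ (Theorem 1a) |
| both | polynomial $W$, 2 classes | FPTAS (Theorem 1b) |
| $1-\mathrm{SDP}$ | Naive Bayes, fixed number of classes, nonzero parameters $\ge N^{-O(1)}$ | FPTAS (Theorem 1c) |
| $1-\mathrm{SDP}$ | tree-augmented, 3 classes | no $N^{o(\log N)}$ time under ETH (Theorem 4) |
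| $1-\mathrm{SDP}$ | trees, 2 classes, one latent ternary variable | NP-hard within any factor (Corollary 1) |

*Table 1: Approximating the SDP. Here $N$ is the input length, and $W$ is the table size $\exp(w)$ for the given constrained order.*

The algorithm also applies to a utility-based choice between two actions, provided that the current action is better in exactly one class. We show that every other nontrivial sign pattern of the utility differences is NP-hard to approximate, already in Naive Bayes networks (Theorem 3).

Section 2 fixes notation and reviews earlier work, and Section 3 defines the SDP. Section 4 presents the algorithm, Section 5 proves the hardness results, and Section 6 concludes. Three technical lemmas are proved in Appendix A.

## 2. Related Work

We first introduce notation, and then review exact and approximate methods.

### 2.1 Notation

Upper case letters denote variables, lower case letters denote values, and bold letters denote sets and their instantiations. The hypothesis variable $D$ has $k$ values $d_1,\dots,d_k$, called *classes*. The evidence $\mathbf e$ has positive probability, and $\mathbf H$ is a set of unobserved variables not containing $D$. All remaining variables are *latent*. Conditional probability tables (CPTs) list rational numbers in binary. The input has length $N$, so the product of all its denominators is at most $2^N$.

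An elimination order is *constrained* if, after $D$ and the evidence are instantiated, it eliminates the latent variables before $\mathbf H$. We assume that such an order is given. If it has width $w$ and its variables have at most $b$ values, we put $W=b^{w+1}$.

In a Naive Bayes network, $D$ is the only parent of the other variables, called *attributes*. In a tree-augmented network (TAN), each attribute may also have one attribute as a parent. Naive Bayes networks, and TANs without latent variables, have orders with $W\le N^2$.

Two nonnegative numbers *agree within a factor* $F$ if each is at most $F$ times the other. An FPTAS is a deterministic algorithm with relative error $\varepsilon$ and running time polynomial in $N$ and $1/\varepsilon$. The Exponential Time Hypothesis (ETH) says that 3-SAT on $n$ variables needs time $2^{\Omega(n)}$. It rules out time $2^{o(n)}$ for 3-coloring graphs with $n$ vertices (Impagliazzo, Paturi, & Zane, 2001).

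We use the following standard fact about hyperplane arrangements.

**Fact 1.** *A list of $m$ linear forms on $\mathbb R^d$ has at most $(2m+1)^d$ sign vectors in $\{-,0,+\}^m$. For rational forms, these can be listed in time polynomial in that bound and the bit length, by adding one form at a time and using linear programming.*

### 2.2 Exact Computation

Choi, Xue, and Darwiche (2012) proved that the SDP is $\mathrm{PP}^{\mathrm{PP}}$-complete in general, and bounded it using its variance. Besides the search algorithm of Chen et al. (2014), there is an exact method based on knowledge compilation (Oztok, Choi, & Darwiche, 2016), which is also exponential in the worst case.

Krause and Guestrin (2009) showed that value of information is intractable in Naive Bayes networks with a growing number of classes. Bhattacharyya et al. (2024) showed that the total variation distance between two product distributions is #P-complete. The idea of encoding number partitioning with one ternary variable and two opposing products comes from work on MAP and credal networks (de Campos, 2011; Mauá, de Campos, Benavoli, & Antonucci, 2014).

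### 2.3 Approximate Counting

In a Naive Bayes network with two classes, the SDP is a mixture of two tail probabilities of sums of independent variables. An FPTAS for that case essentially follows from work on counting knapsack solutions (Dyer, 2003; Gopalan et al., 2011; Li & Shi, 2014), and we do not claim it as new. With three classes the decision is no longer a threshold on one sum, and we know of no earlier relative-error guarantee.

Our algorithm repeatedly compresses a set of partial instantiations. This is also how Feng, Liu, and Liu (2024), Fu (2026), and Bhattacharyya, Cormode, Fu, and Meel (2026) approximate total variation distances. The last two works handle mixtures by preserving sums of absolute values of all linear forms. We need probabilities of threshold events instead, and Theorem 3 shows that these cannot be efficiently preserved for all linear forms unless P = NP.

We compress by sensitivity sampling (Langberg & Schulman, 2010), derandomized as by Raghavan (1988), and using the halfspace depth of Tukey (1975). The covers in our analysis are discrete analogues of the cap coverings of Bárány and Larman (1988). Our quasi-polynomial upper and lower bounds adapt ideas from parametric shortest paths, due respectively to Gusfield (1980) and to Carstensen (1983) and Mulmuley and Shah (2001).

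## 3. Same-Decision Probability

We begin with an example. Consider a Naive Bayes network whose three classes have priors $1/2$, $1/4$ and $1/4$. It has two sensors, each of which reads $+$ with probability $1/2$, $3/4$ and $1/4$ in the respective classes. With threshold $T=1/2$, we currently decide for $d_1$.

| $H_1$ | $H_2$ | $Pr(\mathbf h)$ | $Pr(d_1\mid\mathbf h)$ |
|---|---|---|---|
| $+$ | $+$ | 18/64 | 4/9 |
| $+$ | $-$ | 14/64 | **4/7** |
| $-$ | $+$ | 14/64 | **4/7** |
| $-$ | $-$ | 18/64 | 4/9 |

*Table 2: The scenarios of the example. The decision stands in the two bold cases.*

Table 2 shows that the SDP is $7/16$. The decision stands exactly when the sensors disagree, which no sum of weights of evidence can express.

**Definition 1** (Darwiche & Choi, 2010). *Let $0<T<1$ and $Pr(d_1\mid\mathbf e)\ge T$. The **Same-Decision Probability** is*
$$\mathrm{SDP}=\sum_{\mathbf h}[Pr(d_1\mid\mathbf h,\mathbf e)\ge T]\,Pr(\mathbf h\mid\mathbf e).$$

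It is convenient to allow other linear decision rules. Let $x(\mathbf h)\in\mathbb Q^k$ have coordinates $x_j(\mathbf h)=Pr(d_j,\mathbf h,\mathbf e)$.

**Definition 2.** *A **test** is a vector $c\in\mathbb Q^k$ with both a positive and a negative entry. It is **simple** if it has exactly one negative entry. Its probability is*
$$Q(c)=\sum_{\mathbf h}[\langle c,x(\mathbf h)\rangle>0]\,Pr(\mathbf h\mid\mathbf e).$$

We have $1-\mathrm{SDP}=Q(T-1,T,\dots,T)$, and this test is simple. For $k=2$, the SDP itself is also the probability of a simple test. Indeed, posteriors are fractions with denominator at most $2^N$, so $\mathrm{SDP}=Q(1-T',-T')$ for $T'=T-2^{-2N-1}$.

For a utility-based decision, let $c_j$ be the gain in class $d_j$ from switching to a rival action. Then $Q(c)$ is the probability that the rival becomes strictly better once $\mathbf H$ is observed.

## 4. Approximating the Probability of a Reversal

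In this section we prove the following theorem.

**Theorem 1.** *Given a network, evidence $\mathbf e$, variables $\mathbf H$, a constrained order, a simple test $c$ and $\varepsilon\in(0,1)$, a deterministic algorithm computes a number in $[(1-\varepsilon)Q(c),(1+\varepsilon)Q(c)]$. Its running time is*

*(a) $(NW)^{O(k^2\log N)}\varepsilon^{-O(k)}$ in general;*

*(b) $(NW/\varepsilon)^{O(1)}$ if $k=2$;*

*(c) $(N/(p\varepsilon))^{O(k^2)}$ in a Naive Bayes network, where $p$ is the smallest nonzero entry in the CPTs of $\mathbf H$.*

The idea is that a simple test is positive outside a convex set of log-odds vectors. We can therefore keep a small weighted sample of partial instantiations, provided that we favor those near the fringe of their distribution. The main work is to show that the fringe is small.

### 4.1 Decomposing the Network

We instantiate $\mathbf e$ and $D=d_j$ and sum out the latent variables. For each $j$, this leaves factors over $\mathbf H$ whose product is $x_j(\mathbf h)$, and their scopes do not depend on $j$. The rest of the order gives a tree decomposition of width at most $w$ for these scopes. In polynomial time, it can be turned into a rooted binary decomposition of width at most $3w+2$ and height $\Delta=O(\log N)$ (Bodlaender & Hagerup, 1998). For a Naive Bayes network, we simply place one attribute of $\mathbf H$ at each node of a balanced binary tree.

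After assigning each factor to a node, we have
$$x(\mathbf h)=\bigodot_t f_t(\mathbf h).$$
Here $\odot$ is the coordinatewise product, and $f_t$ is a table over the cluster of node $t$ with at most $W^3$ rows, each in $[0,1]^k$.

A *subproblem* $g=(t,\mathbf s)$ consists of a node $t$ and an instantiation $\mathbf s$ of the variables it shares with its parent. Let $\mathbf V_t$ be the other variables in the subtree of $t$, and let $\Omega_g$ be the set of their instantiations, which we call *points*. For a point $\mathbf q$, let $x_g(\mathbf q)$ be the product of the tables in this subtree, evaluated at $\mathbf s\mathbf q$.

Each point splits uniquely as $(\mathbf v,\mathbf q_1,\mathbf q_2)$. Here $\mathbf v$ completes the cluster of $t$ and so determines two child subproblems $g_1$ and $g_2$, and $\mathbf q_i\in\Omega_{g_i}$. A missing child has a single empty point, of weight one.

Fix a class $\ell$, and let $\mu_g(\mathbf q)$ be coordinate $\ell$ of $x_g(\mathbf q)$. Then
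$$\mu_g(\mathbf v,\mathbf q_1,\mathbf q_2)=f_{t,\ell}(\mathbf s\mathbf v)\,\mu_{g_1}(\mathbf q_1)\,\mu_{g_2}(\mathbf q_2).\tag{1}$$
Every nonzero weight is at least $2^{-N}$, and the total weight of a subproblem is at most $2^N$.

Let $\mathcal E=\{\mathbf h:\langle c,x(\mathbf h)\rangle>0\}$. Then $Q(c)Pr(\mathbf e)$ is the sum of $\mu_{\rm root}(\mathcal E)$ over the $k$ choices of $\ell$. Variable elimination gives $Pr(\mathbf e)$ exactly, so it suffices to approximate $\mu_{\rm root}(\mathcal E)$ for each $\ell$.

### 4.2 Compressing a Subproblem

Number the classes so that $c_1<0$. The set
$$K=\Big\{(z_2,\dots,z_k):\ \sum_{j\ge2}c_je^{z_j}\le|c_1|\Big\}$$
is closed and convex, since $c_j\ge0$ for $j\ge2$. The test is positive when the vector of log-odds against $d_1$ lies outside $K$. The next lemma makes this precise when there are zero entries and when logarithms must be rounded.

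**Lemma 1.** *In time polynomial in $NW$, we can compute tables $z_t$ over the clusters, with values in $\mathbb Q^{k-1}$, such that $\mathbf h\in\mathcal E$ if and only if $\sum_tz_t(\mathbf h)\notin K$.*

Let $z_g(\mathbf q)$ be the sum of these tables over the subtree of $g$. We use two kinds of subsets of $\Omega_g$.

- A *halfspace* with normal $u$ is a set $\{\mathbf q:\langle u,z_g(\mathbf q)\rangle\ge\theta\}$. We allow $u=0$. As $\Omega_g$ is finite, strict inequalities give the same family of sets.
- A *section* is a set $\{\mathbf q:\mathbf q\mathbf o\in\mathcal E\}$, where $\mathbf o$ instantiates $\mathbf H\setminus\mathbf V_t$ and agrees with $\mathbf s$.

They have three properties.

**(P1)** Fixing $\mathbf v$ and one of $\mathbf q_1,\mathbf q_2$ turns a section of $g$ into a section of the other child. It turns a halfspace into a halfspace with the same normal.

**(P2)** Every section has the form $\{\mathbf q:\langle\beta,x_g(\mathbf q)\rangle>0\}$ for some $\beta\in\mathbb R^k$.

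**(P3)** Every point of a section lies in a halfspace contained in that section.

The first is immediate. For the second, $\beta$ is the product of $c$ and the tables outside the subtree. For the third, Lemma 1 shows that a section consists of the points outside a translate of $K$, and a point outside a closed convex set can be separated from it by a hyperplane.

For a nonnegative weighting $\nu$ of $\Omega_g$, let $\mathrm{depth}_\nu(\mathbf q)$ be the least weight of a halfspace containing $\mathbf q$. Define
$$S(\nu)=\sum_{\mathbf q:\,\nu(\mathbf q)>0}\frac{\nu(\mathbf q)}{\mathrm{depth}_\nu(\mathbf q)}.$$

**Lemma 2.** *Let $\nu$ be a rational weighting supported on $m\ge1$ points, let $0<\kappa\le1/2$, and put $\lambda=(1+\kappa)/(1-\kappa)$. For some $r=O(S(\nu)\kappa^{-2}k\log(2m+1))$, we can compute a weighting $\nu'$ of at most $r$ of these points that agrees with $\nu$ within a factor $\lambda$ on every halfspace and section. Each retained point has weight at least $\mathrm{depth}_\nu(\mathbf q)/r$. The time is polynomial in $(2m+1)^k$, $1/\kappa$, $NW$ and the bit length of $\nu$.*

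Algorithm 1 applies this compression from the leaves to the root.

---
**Algorithm 1** Approximating $\mu_{\rm root}(\mathcal E)$ for one class $\ell$.

**input:** the tables $f_t$ and $z_t$, a simple test $c$, an error $\varepsilon$

**main:**
1. Set $\kappa\leftarrow\varepsilon/2^{\Delta+5}$.
2. **for** each subproblem $g$, children first, **do**
   - form $\tilde\nu_g$ by Equation 1, with $\nu_{g_1},\nu_{g_2}$ in place of $\mu_{g_1},\mu_{g_2}$;
   - unless it is zero, compress $\tilde\nu_g$ by Lemma 2;
   - round the weights up to $\lceil\log_2(1/\kappa)\rceil+1$ significant bits, and call the result $\nu_g$.
3. **return** $\nu_{\rm root}(\mathcal E)$, testing each retained point exactly.
---

**Proposition 1.** *Both $\tilde\nu_g$ and $\nu_g$ agree with $\mu_g$ within a factor $e^{3\varepsilon/8}$ on every halfspace and section of $g$.*

*Proof.* We show by induction that the factor at height $i$ is at most $\lambda^{e_i}$, where $e_i=2^{i+2}-2$. Let $R$ be a halfspace or section, and fix $\mathbf v$. By (P1), summing first over $\mathbf q_1$, we can replace $\nu_{g_1}$ by $\mu_{g_1}$ in $\tilde\nu_g(R)$ at the cost of a factor $\lambda^{e_{i-1}}$. The same then holds for the second child.

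Compression and rounding cost a factor $\lambda$ each, and $e_i=2e_{i-1}+2$ with $e_{-1}=0$. Finally, $\ln\lambda\le3\kappa$, so $\lambda^{e_\Delta}\le e^{3\varepsilon/8}$. □

As $\mathcal E$ is a section of the root, the output has relative error at most $\varepsilon$. It remains to bound $S(\tilde\nu_g)$, for which we use the following notion.

**Definition 3.** *A subproblem $g$ is **$M$-covered** if, for every $\delta>0$, there is a list of halfspaces whose $\mu_g$-weights sum to at most $M\delta$, and whose union contains every point of positive weight with $\mathrm{depth}_{\mu_g}\le\delta$.*

**Lemma 3.** *If $g$ is $M$-covered, then $S(\tilde\nu_g)\le8M(2N+1)$.*

*Proof.* The support of $\tilde\nu_g$ lies in that of $\mu_g$, and the two agree within a factor 2 on halfspaces. For $\delta=2^i$ with $-N\le i\le N$, consider the supported points whose $\mu_g$-depth is in $(\delta/2,\delta]$. Their total $\tilde\nu_g$-weight is at most $2M\delta$, and each has $\tilde\nu_g$-depth above $\delta/4$. They therefore contribute at most $8M$ to $S(\tilde\nu_g)$. □

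When $k=2$, the points lie on a line and the halfspaces form two chains under inclusion. Taking the largest member of weight at most $\delta$ from each chain gives $M=2$.

### 4.3 Covers in Naive Bayes Networks

For Naive Bayes networks we apply the rounding argument of Dyer (2003) to all normals at once.

**Lemma 4.** *In a Naive Bayes network, every subproblem is $M$-covered with $M=N^{O(k)}/p$.*

*Proof.* Let the subproblem have $n$ attributes, and ignore values that have probability zero in class $\ell$. Then $\mu_g$ is a multiple of a product distribution in which every value has probability at least $p$.

Given $u$, let $v_i^*$ maximize $\langle u,z_i(v)\rangle$ over the values of attribute $i$. Define the slack $\sigma_i(v)=\langle u,z_i(v_i^*)-z_i(v)\rangle\ge0$. Every nonempty halfspace has the form
$$L(u,B)=\Big\{\mathbf q:\sum_i\sigma_i(q_i)\le B\Big\},\qquad B\ge0.$$

Take a point of $L(u,(1+1/n)B)$, and reset an attribute of largest slack to $v_i^*$. The total slack becomes at most $(1-1/n)(1+1/n)B\le B$. For each $i$, the points sent to a given $\mathbf q$ by resetting attribute $i$ have total weight at most $\mu_g(\mathbf q)/p$. Hence
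$$\mu_g\big(L(u,(1+1/n)B)\big)\le(n/p)\,\mu_g\big(L(u,B)\big).\tag{2}$$

Now group the pairs $(u,B)$ by the signs of the forms $n^2\langle u,z_i(v')-z_i(v)\rangle-jB$, over all $i,v,v'$ and all integers $0\le j\le n^2$. By Fact 1, there are $N^{O(k)}$ groups. The forms with $j=0$ show that pairs in one group have the same maximizers.

Let $(u,B)$ and $(u',B')$ be in one group, and let $\mathbf q\in L(u,B)$. Put $j_i=\lceil n^2\sigma_i(q_i)/B\rceil$, or $j_i=0$ if $B=0$. Then $j_i\le n^2$ and $n^2\sigma_i(q_i)\le j_iB$, so the slacks for $u'$ satisfy $n^2\sigma_i'(q_i)\le j_iB'$. Since $\sum_ij_i\le n^2+n$, we get
$$L(u,B)\subseteq L(u',(1+1/n)B').$$

From each group that contains a halfspace of weight at most $\delta$, choose one and enlarge it in this way. The enlarged halfspaces form the required cover, and each has weight at most $n\delta/p$ by Inequality 2. □

### 4.4 Covers in Arbitrary Networks

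In a general network, we cannot reset one variable independently of the others. Instead, we summarize the distribution along each normal, and show that only quasi-polynomially many summaries occur. These summaries are used only in the analysis.

**Lemma 5.** *In any network, every subproblem is $M$-covered with $M=(NW)^{O(k\log N)}$.*

*Proof.* Put $\eta=2^{-\Delta-2}$. We proceed in three steps.

*Sketches.* For a normal $u$, we define a weighting $\rho_g$ of each subproblem, children first. Form candidate points and weights from the children's sketches by Equation 1. Sort the candidates of positive weight by decreasing $\langle u,z_g\rangle$, breaking ties by a fixed rule, and let $C_i$ be the total weight of the first $i$. Keep the first candidate, and each one at which $\lfloor\log_{1+\eta}C_i\rfloor$ increases. A kept candidate $i$ receives weight $C_i-C_{i'}$, where $i'$ is the previous kept index, or $i'=0$ and $C_0=0$ if there is none.

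This does not increase the weight of any prefix, and decreases it by a factor of at most $1+\eta$. Halfspaces with normal $u$ are prefixes. By the induction of Proposition 1, $\rho_g$ agrees with $\mu_g$ on them within a factor $(1+\eta)^{2^{\Delta+1}}\le2$.

A kept point never loses weight, so by induction each candidate has at least its $\mu_g$-weight, which is at least $2^{-N}$. The total is at most $2^N$. Hence each sketch has $O(N/\eta)$ points, and there are $(NW)^{O(1)}$ candidates over all subproblems.

*Cells.* We partition the normals into cells on which all sketches and their sorted orders are constant. Start by splitting according to the signs of the coordinates of $u$.

Suppose that the sketches below height $i$ are constant on a cell. Then so are the candidates at height $i$. Split the cell by the signs of $\langle u,z_g(\mathbf q)-z_g(\mathbf q')\rangle$, for all subproblems $g$ at height $i$ and all pairs of candidates of $g$. By Fact 1 this gives $(NW)^{O(k)}$ pieces, and the sketches at height $i$ are constant on each piece.

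After $\Delta+1$ rounds there are $(NW)^{O(k\log N)}$ cells. Each is defined by $(NW)^{O(1)}$ homogeneous linear equations and strict inequalities, and lies in an orthant. Its closure is therefore a pointed cone, generated by $(NW)^{O(k)}$ extreme rays.

*The cover.* Fix $g$ and $\delta$. If $\mu_g(\Omega_g)\le4\delta$, then $\Omega_g$ is a cover by itself. Otherwise, consider a cell $U$. Let $\mathbf q^*$ be the first point of its sketch $\rho_g$ at which the cumulative weight exceeds $2\delta$. For any $u$, put
$$L_u=\{\mathbf q:\langle u,z_g(\mathbf q)-z_g(\mathbf q^*)\rangle>0\}.$$

For $u\in U$, we have $\rho_g(L_u)\le2\delta$, and so $\mu_g(L_u)\le4\delta$. A halfspace with normal $u$ that contains $\mathbf q^*$ has $\rho_g$-weight above $2\delta$, and hence $\mu_g$-weight above $\delta$. Thus every halfspace with normal $u$ and $\mu_g$-weight at most $\delta$ lies in $L_u$.

Let $u_1,u_2,\dots$ generate the extreme rays of the closure of $U$. As $\Omega_g$ is finite, $L_{u_i}\subseteq L_u$ for $u\in U$ sufficiently close to $u_i$. Hence $\mu_g(L_{u_i})\le4\delta$. Moreover, each $u\in U$ is a nonnegative combination of the $u_i$, so $L_u\subseteq\bigcup_iL_{u_i}$. The halfspaces $L_{u_i}$, taken over all cells, form the required cover. □

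### 4.5 Complexity Analysis

*Proof of Theorem 1.* Correctness follows from Proposition 1. Suppose that all subproblems are $M$-covered. If the children of $g$ have at most $r\ge1$ points each, then $\tilde\nu_g$ has at most $W^3r^2$ points. By Lemmas 2 and 3, $\nu_g$ then has at most $A\log_2(2Wr)$ points, where $A=O(MNk/\kappa^2)$. We may take $A\ge8$, and induction shows that every $\nu_g$ has at most $(AW)^2$ points.

By Lemma 2 and Proposition 1, the stored weights lie between $2^{-N-1}/(AW)^2$ and $2^{N+1}$. They are rounded at each step, so their bit lengths are polynomial in $N$ and $\log(AW)$.

There are $(NW)^{O(1)}$ subproblems, and $1/\kappa=N^{O(1)}/\varepsilon$. The total time is therefore $(MNW/\varepsilon)^{O(k)}$. Lemma 5 gives (a), the bound $M=2$ gives (b), and Lemma 4 gives (c). □

## 5. The Complexity of Approximating the Same-Decision Probability

We now turn to lower bounds. They rest on one construction, which uses three classes to make the posterior depend on a quadratic function of the observations.

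**Lemma 6.** *Let $H_1,\dots,H_n$ be arranged in a rooted forest, and let*
$$a(\mathbf h)=\sum_ia_i(h_i),\qquad b(\mathbf h)=\sum_ib_i(h_i,h_{\mathrm{parent}(i)})$$
*be given by rational tables, where $b_i$ depends only on $h_i$ at a root. Let $\Lambda\ge1$ bound all $|a_i|$ and $|a_i^2-b_i|$, and let $0<\delta\le1/(8n^2\Lambda^2)$ be rational. Define*
$$F_\pm(\mathbf h)=\prod_i\Big(1\pm\delta a_i+\tfrac{\delta^2}{2}(a_i^2-b_i)\Big),\qquad F=\tfrac12(F_++F_-).$$

*(i) We have $\big|F-1-\tfrac{\delta^2}{2}(a^2-b)\big|\le\delta^2/32$.*

*(ii) Given positive rationals $\alpha_1,\alpha_2,\alpha_3$, we can build in polynomial time a three-class TAN on this forest with $x(\mathbf h)=(\alpha_1,\alpha_2F_+(\mathbf h),\alpha_3F_-(\mathbf h))/Z$, for a normalizing constant $Z$. An attribute with $q$ values has CPT entries at least $3/(4q)$.*

### 5.1 Approximating the SDP in Naive Bayes

Like Chen et al. (2014), we reduce from number partitioning (Karp, 1972). Given positive integers $r_1,\dots,r_n$, we apply Lemma 6 to a forest without edges, with $h_i\in\{-1,+1\}$, $a_i=r_ih_i$, $b=0$ and $\Lambda=\max_ir_i^2$. The resulting network is Naive Bayes, and a partition exists if and only if $a(\mathbf h)=0$ for some $\mathbf h$. Put $\tau=1+\delta^2/4$. Since $a$ takes integer values, part (i) gives
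$$F(\mathbf h)<\tau\ \text{ if }a(\mathbf h)=0,\qquad F(\mathbf h)>\tau\ \text{ otherwise.}\tag{3}$$

**Theorem 2.** *For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate the SDP within a factor $2^{N^{1-\gamma}}$ in Naive Bayes networks with three classes and binary attributes. This holds with $T=1/2$ and no evidence.*

*Proof.* Let the partitioning instance have length $I$. Put $m=I^{\lceil2/\gamma\rceil}$ and $\delta=2^{-m}/(8n^2\Lambda^2)$. Let $\tau'=\delta^2(\sum_ir_i)^2$, so that $\tau'\le2^{-2m}$ and $F\le\tau+\tau'\le2$.

Take $\alpha=(2(\tau+\tau'),1,1)$. Then $Pr(d_1\mid\mathbf h)\ge1/2$ for every $\mathbf h$. Hence $Pr(d_1)\ge T$, as Definition 1 requires. Also, $Z\le2^{n+3}$.

Add one more attribute $H_0$ to $\mathbf H$. It reads $+$ with probability $\tau'/(\tau+\tau')$ in class $d_1$, and never in the other classes. The reading $H_0=+$ preserves the decision and has probability at most $\tau'$.

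When $H_0=-$, the joint probabilities are $(2\tau,F_+,F_-)/Z$. By (3), the decision is then preserved exactly when $a(\mathbf h)=0$. Each such scenario has probability at least $2/Z\ge2^{-n-2}$.

Thus the SDP is at least $2^{-n-2}$ if a partition exists, and at most $2^{-2m}$ otherwise. The network has length $N=O(Im)$, so $N^{1-\gamma}=o(m)$. For large $I$, an estimate within a factor $2^{N^{1-\gamma}}$ distinguishes the two cases. □

Under Definition 1, some scenario of positive probability preserves the decision, so the SDP is always at least $2^{-N}$. The factor in Theorem 2 is therefore close to the largest possible. By Theorem 1(b), three classes are necessary unless P = NP.

We next show that Theorem 1 covers every sign pattern that it could.

**Theorem 3.** *Let $c$ be any fixed test that is not simple. Deciding whether $Q(c)>0$ is NP-hard in Naive Bayes networks with binary attributes whose CPT entries are all at least $1/3$.*

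*Proof.* Renumber the classes so that $c_1>0$ and $c_2,c_3<0$. Take $\delta=1/(8n^2\Lambda^2)$ and $\alpha=(2\tau/c_1,1/|c_2|,1/|c_3|)$. Give any further classes prior zero and uniform attribute distributions. Then $\langle c,x(\mathbf h)\rangle=2(\tau-F(\mathbf h))/Z$. By (3), this is positive for some $\mathbf h$ exactly when a partition exists. □

Any relative approximation decides whether a quantity is zero. Assuming P ≠ NP, a fixed test thus has an FPTAS on the networks of Theorem 3 if and only if it is simple. The same construction shows that Theorem 1 needs a *constrained* order, even for two classes.

**Corollary 1.** *Deciding whether $\mathrm{SDP}<1$ is NP-hard in tree networks where $T=1/2$ and all variables are binary except for one latent ternary variable.*

*Proof.* Take the network of Theorem 3 for $c=(1,-1,-1)$, and make its root latent. Add a binary hypothesis variable as a child of the root, equal to $d_1$ exactly when the root is not in its first state. Then $Pr(d_1\mid\mathbf h)=F/(F+\tau)$, which is below $1/2$ exactly when $a(\mathbf h)=0$.

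The average of $a^2$ over all $\mathbf h$ is $\sum_ir_i^2\ge1$. By Lemma 6(i), the average of $F$ exceeds $\tau$. Hence $Pr(d_1)>1/2$, as required. □

### 5.2 Approximating the SDP in Tree-Augmented Networks

For a TAN with three classes and no latent variables, Theorem 1(a) approximates $1-\mathrm{SDP}$ within a factor 2 in time $N^{O(\log N)}$. We now show that this is optimal.

**Theorem 4.** *Assuming ETH, no algorithm decides in time $N^{o(\log N)}$ whether $\mathrm{SDP}<1$ in TANs with three classes. This holds with $T=1/2$, no evidence and no latent variables. The number of values of an attribute is allowed to grow with $N$.*

*Proof.* We reduce from 3-coloring. By adding isolated vertices, assume that the graph has $m^2$ vertices with $m\ge2$, and divide them into $m$ groups of size $m$. A coloring of one group is encoded by a number in $\{0,\dots,q-1\}$, where $q=3^m$.

For each nonempty $A\subseteq\{1,\dots,m\}$, we create an attribute $H_A$ with these $q$ values. Its *label* is $\max A$. Its parent is $H_{A\setminus\{\max A\}}$, unless $A$ is a singleton. Call $\mathbf h$ *consistent* if attributes with equal labels have equal values. A consistent $\mathbf h$ encodes a coloring of the graph, with label $i$ giving the colors of group $i$.

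We first enforce consistency by a quadratic function. Let $B=2^{m+4}m^2q^2$. For a uniformly random $J\subseteq\{1,\dots,m\}$, put
$$A_i=(J\cap\{1,\dots,i-1\})\cup\{i\},\qquad y_J=\sum_iB^ih_{A_i}.$$
Define
$$a(\mathbf h)=\mathbb E[y_J],\qquad b_0(\mathbf h)=\mathbb E\Big[\sum_iB^{2i}h_{A_i}^2+2\sum_{i<j}B^{i+j}h_{A_i}h_{A_i\cup\{j\}}\Big].$$
For $i<j$, the attribute $H_{A_i}$ is the parent of $H_{A_i\cup\{j\}}$. Hence $a$ and $b_0$ have the form required by Lemma 6. Expanding $y_J^2$ gives
$$b_0-a^2=\mathrm{Var}(y_J)+2\,\mathbb E\sum_{i<j}B^{i+j}h_{A_i}\big(h_{A_i\cup\{j\}}-h_{A_j}\big).\tag{4}$$
If $\mathbf h$ is consistent, both terms are zero.

Otherwise, let $s$ be the largest label whose attributes disagree. The summands with $j>s$ vanish, so the last term of Equation 4 has absolute value at most $m^2q^2B^{2s-1}$. Every attribute with label $s$ equals $H_{A_s}$ for some $J$. There are therefore sets $J,J'$ with
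$$|y_J-y_{J'}|\ge B^s-q\sum_{i<s}B^i\ge B^s/2.$$
Each has probability $2^{-m}$, so
$$\mathrm{Var}(y_J)\ge2^{-m-1}(y_J-y_{J'})^2\ge2^{-m-3}B^{2s}=2m^2q^2B^{2s-1}.$$
It follows that $b_0-a^2\ge1$ for every inconsistent $\mathbf h$.

Next, let $b$ be $b_0$ plus the number of monochromatic edges. We read an edge inside group $i$ from $H_{\{i\}}$, and an edge between groups $i<j$ from $H_{\{i\}}$ and its child $H_{\{i,j\}}$. Call $\mathbf h$ *good* if it is consistent and encodes a proper coloring. Then $b-a^2=0$ for good $\mathbf h$, and $b-a^2\ge1$ for all others.

Apply Lemma 6 with the largest allowed $\delta$, with $\tau=1-\delta^2/4$ and with $\alpha=(2\tau,1,1)$. By part (i), $F>\tau$ for good $\mathbf h$ and $F<\tau$ otherwise. As $Pr(d_1\mid\mathbf h)=\tau/(\tau+F)$, the good scenarios are exactly those with posterior below $1/2$.

A good scenario has $h_{\{2\}}=h_{\{1,2\}}$, so at most a fraction $1/9$ of all scenarios are good. The average of $F$ is then at most $1+\delta^2/32-4\delta^2/9<\tau$. Hence $Pr(d_1)>1/2$, as Definition 1 requires. Every scenario has positive probability, so $\mathrm{SDP}<1$ if and only if the graph is 3-colorable.

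The network has length $N=2^{\Theta(m)}$ and is built in time $2^{O(m)}$. An $N^{o(\log N)}$ algorithm would therefore decide 3-colorability on $m^2$ vertices in time $2^{o(m^2)}$, contradicting ETH. □

## 6. Conclusion

In this paper, we have shown that the SDP and the probability of a reversal differ sharply under relative error. With three classes, the SDP is NP-hard to approximate even in Naive Bayes networks. Its complement, which is the quantity a stopping rule needs, has a quasi-polynomial approximation scheme for any fixed number of classes and polynomial $W$. Under ETH, that running time is optimal up to the constant in the exponent.

Two questions remain. For Naive Bayes networks with at least three classes and exponentially small parameters, our bound is only quasi-polynomial, and we do not know whether an FPTAS exists. Our exponents are also large, and we have not evaluated the algorithm experimentally.

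## Appendix A. Proofs

In this appendix we prove Lemmas 1, 2 and 6.

*Proof of Lemma 1.* Let the tree have $n=N^{O(1)}$ nodes. By clearing denominators, $\langle c,x(\mathbf h)\rangle\ge2^{-N}$ on $\mathcal E$. Choose $\zeta=2^{-O(N)}$ with $2n\zeta(1+|c_1|)\le2^{-N-1}$, and add $\zeta$ to the first coordinate of every row of every $f_t$.

Since all entries were in $[0,1]$, this raises $x_1(\mathbf h)$ by at least $\zeta^n$ and at most $(1+\zeta)^n-1\le2n\zeta$. The test value is now at least $2^{-N-1}$ on $\mathcal E$, and at most $-|c_1|\zeta^n$ off $\mathcal E$.

Next, replace each entry, including the zeros, by a number $e^y$ within distance $\xi\le1$ of it, with $y$ rational. Each coordinate of the product changes by at most $n3^n\xi$. Some $\xi=2^{-N^{O(1)}}$ therefore preserves the sign of the test value at every $\mathbf h$, and the numbers $y$ can be computed in polynomial time. Set $z_{t,j}=y_{t,j}-y_{t,1}$. Dividing the test value by the first coordinate of the product gives the claim. □

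*Proof of Lemma 2.* By Fact 1, we can list the intersections of the support of $\nu$ with all halfspaces, and with all sets of the form in (P2). There are at most $2(2m+1)^k$ of them. We compute all depths from the halfspaces in the list.

Discard the empty set, and every set $R$ that contains a point with $\mathrm{depth}_\nu(\mathbf q)>\nu(R)$. By the definition of depth and by (P3), no halfspace or section that meets the support is lost. Let $L\ge1$ sets remain.

Write $S=S(\nu)$, and consider the distribution $\pi(\mathbf q)=\nu(\mathbf q)/(S\,\mathrm{depth}_\nu(\mathbf q))$. For each remaining $R$, the function
$$X_R(\mathbf q)=[\mathbf q\in R]\,\mathrm{depth}_\nu(\mathbf q)/\nu(R)$$
takes values in $[0,1]$ and has mean $1/S$ under $\pi$. In particular, $1\le S\le m$, the upper bound holding because $\mathrm{depth}_\nu(\mathbf q)\ge\nu(\mathbf q)$.

Let $r=\lceil S\kappa^{-2}\lceil\log_2(2L)\rceil\rceil$. We choose points $\mathbf q_1,\dots,\mathbf q_r$ in turn, each one minimizing
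$$\Phi_j=\sum_R\ \sum_{\sigma=\pm1}\ \prod_{i\le j}\frac{1+\sigma\kappa X_R(\mathbf q_i)}{1+\sigma\kappa/S}.$$
A point drawn from $\pi$ would leave this sum unchanged in expectation. Hence $\Phi_r\le\Phi_0=2L$, and each of the positive terms of $\Phi_r$ is at most $2L$.

Let $Y_R=\sum_iX_R(\mathbf q_i)$. We take logarithms, using $v-v^2\le\ln(1+v)\le v$ for $|v|\le1/2$, together with $X_R^2\le X_R$. For both signs,
$$\sigma\kappa\,(Y_R-r/S)-\kappa^2Y_R\le\ln(2L)\le\kappa^2r/S.$$
These two inequalities say that $1/\lambda\le SY_R/r\le\lambda$.

Finally, give each point $\mathbf q$ the weight $(S/r)\,\mathrm{depth}_\nu(\mathbf q)$ for each time it was chosen. Then $\nu'(R)=\nu(R)\,SY_R/r$, as required. All steps use exact rational arithmetic and take the stated time. □

*Proof of Lemma 6.* Regard $F_+$ as a polynomial in $\delta$. Then $F_-(\delta)=F_+(-\delta)$, so $F$ is the even part of $F_+$. Its constant term is 1, and its coefficient of $\delta^2$ is
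$$\tfrac12\sum_i(a_i^2-b_i)+\sum_{i<j}a_ia_j=\tfrac12(a^2-b).$$

The coefficients of $F_+$ are dominated in absolute value by those of $(1-\Lambda\delta)^{-n}$, so the coefficient of $\delta^j$ is at most $(n\Lambda)^j$ in absolute value. As $n\Lambda\delta\le1/8$, the terms of degree four and above total at most $2(n\Lambda\delta)^4\le\delta^2/32$. This proves (i). The same bound gives $|F_\pm-1|\le1/7$.

Each factor of $F_\pm$ is positive and involves only an attribute and its parent. After normalization, $F_\pm$ is thus a Markov distribution on the forest. Variable elimination computes its normalizing constant and its CPTs exactly in polynomial time.

We use the uniform distribution for class $d_1$, and these two distributions for $d_2$ and $d_3$. We take the priors proportional to $\sum_{\mathbf h}\alpha_1$, $\sum_{\mathbf h}\alpha_2F_+(\mathbf h)$ and $\sum_{\mathbf h}\alpha_3F_-(\mathbf h)$. This gives the stated joint probabilities. Any two values of $F_+$, or of $F_-$, agree within a factor $4/3$, so every CPT entry of an attribute with $q$ values is at least $3/(4q)$. □
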